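# When Does the Location-Scale Estimator Outperform the Beran Estimator in Censored Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=m(X)+\sigma(X)\varepsilon$, with $\varepsilon$ independent of $X$ and $Y$ right censored. A conditional L-functional of $Y$ can be estimated from the Beran estimator, or by the location-scale method of Heuchenne and Van Keilegom (2005), which depends on a nonnegative score function $L$. We compare the two limiting variances at a common bandwidth, either at one covariate value or integrated over the covariate. We assume continuous censoring, and work in a compact range of quantile levels where both methods are consistent and the error density is positive and continuous.

For every $L$ supported in this range, the Beran estimator is strictly better for some functional with nonnegative weights. Yet there is always an $L$, depending on the error and censoring distributions, for which the location-scale estimator has less than twice the Beran variance for all such functionals at once. If the error density is continuously differentiable, there is also an $L$, with slightly larger support, for which it is strictly better at every quantile in the range. Finally, for smooth densities, Koziol–Green censoring and positive continuous score functions on $(0,1)$, the variance formula can favour the location-scale method for all L-functionals only if the observed response is conditionally normal or inverse gamma.

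KEY WORDS: Asymptotic relative efficiency; Beran estimator; Conditional quantile; L-functional; Right censoring; Score function.

## 1 Introduction

Let $Y$ be a response, $X$ a one-dimensional covariate, and $C$ a censoring time that is independent of $Y$ given $X$. The data are $n$ independent copies $(X_i,Z_i,\Delta_i)$ of $(X,Z,\Delta)$, where $Z=\min(Y,C)$ and $\Delta=I(Y\le C)$. We work under the model

$$Y=m(X)+\sigma(X)\varepsilon, \tag{1.1}$$

with $m$ and $\sigma$ unknown and $\varepsilon$ independent of $X$. The quantities of interest are the L-functionals

$$m_\nu(x)=\int F^{-1}(s|x)\,\nu(ds), \tag{1.2}$$

where $F(\cdot|x)$ is the distribution of $Y$ given $X=x$ and $\nu$ is a signed measure of total mass one. We call $m_\nu$ *monotone* if $\nu\ge0$. Quantiles, trimmed means and Winsorized means are monotone.

One can estimate (1.2) from the conditional Kaplan–Meier estimator of Beran (1981), which ignores (1.1). Heuchenne and Van Keilegom (2005), hereafter HVK, build on Van Keilegom and Akritas (1999) to propose a second method. They estimate an auxiliary location and scale, both defined by one score function $L\ge0$, and then pool the standardized residuals. Their estimator remains consistent further into the right tail. They also expect it to outperform the Beran estimator, and their simulations support this.

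We ask whether it does so at the levels where both estimators are consistent, and whether $L$ can be chosen to guarantee it. The same $L$ must serve for location and scale and cannot be negative, so the answer is not obvious. Under the conditions summarized in the abstract, it depends on the class of functionals.

* No score function wins for all monotone functionals (Theorem 3.1).
* Some score function loses by less than a factor 2 for all of them (Theorem 3.2).
* If the error density is continuously differentiable, some score function wins strictly at all quantiles (Theorem 3.3).

No shape condition is placed on the error or censoring distribution. Theorem 3.4 describes what changes when $L$ is spread over all of $(0,1)$.

Location and scale have long been estimated by regression on the quantile process; see Parzen (1979). Chernoff, Gastwirth and Johns (1967) obtained efficient weights, which may be signed and differ between the two parameters. De Wet (2002) tuned the weight of a quantile fit to a single parameter. Kruskal (1968) characterized the equality of ordinary and generalized least squares, and our negative results rest on the same invariance criterion. Dette, Pepelyshev and Zhigljavsky (2013, 2016) studied designs for correlated errors, and attain the Gauss–Markov bound with signed or matrix-valued weights. For uncensored regression, Feng et al. (2026) found the best convex M-estimator, and Young, Shah and Samworth (2026) improved on local polynomials by estimating the derivative of the log-density. To our knowledge, what a single nonnegative weight can guarantee for many functionals simultaneously has not been determined.

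Two tools are borrowed from elsewhere. Theorem 3.2 uses the determinant argument of Lewis (1978), a relative of the theorem of Kiefer and Wolfowitz (1960). Theorem 3.3 uses the existence argument for market equilibria (Gale, 1955) in the form given by Fan (1972).

Section 2 describes the two estimators and their limiting variances. Section 3 states the results, and Section 4 gives examples. The assumptions and proofs are collected in the Appendix.

## 2 Notations and description of the two methods

Write $G(\cdot|x)$ and $H(\cdot|x)$ for the conditional distributions of $C$ and $Z$, and put $H_1(y|x)=P(Z\le y,\Delta=1|x)$. Let $f_X$ be the density of $X$ and $Q$ the quantile function of $\varepsilon$. Then $F^{-1}(s|x)=m(x)+\sigma(x)Q(s)$. Define

$$\bar G_x(s)=1-G(F^{-1}(s|x)|x).$$

We fix an open interval $\mathcal I\subset(0,1)$ on which $Q'$ is continuous and positive and $\inf_x\bar G_x(s)>0$. Unless stated otherwise, measures have compact support in $\mathcal I$, and a *score function* is a bounded probability density with compact support in $\mathcal I$.

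Let $\tilde F(\cdot|x)$ be the Beran estimator with kernel $K$ and bandwidth $a_n$. HVK define

$$\hat m^0(x)=\int\tilde F^{-1}(s|x)L(s)\,ds,\qquad \hat\sigma^0(x)^2=\int\tilde F^{-1}(s|x)^2L(s)\,ds-\hat m^0(x)^2 .$$

They compute the Kaplan–Meier estimator $\hat F^0_\varepsilon$ of the residuals $(Z_i-\hat m^0(X_i))/\hat\sigma^0(X_i)$ and set $\hat F(y|x)=\hat F_\varepsilon^0((y-\hat m^0(x))/\hat\sigma^0(x))$. We write $\hat m_\nu$ and $\tilde m_\nu$ for the plug-in estimators of (1.2) based on $\hat F$ and $\tilde F$. The truncation points of HVK are taken beyond the support of $\nu$ and play no role.

Let $\mathcal A$ be the linear span of the functions $1$ and $Q$. Let $w$ be a finite nonnegative measure with at least two support points. Denote by $\nu_w$ the unique measure of the form $g\,w$, $g\in\mathcal A$, that gives $1$ and $Q$ the same integrals as $\nu$ does. When $w=L(s)\,ds$ we write $\nu_L$. If $Q^0$ is $Q$ standardized to mean zero and variance one under $L$, then

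$$\nu_L(ds)=\Big\{1+Q^0(s)\int Q^0d\nu\Big\}L(s)\,ds. \tag{2.1}$$

We recall the known limit theory. Let $\nu$ consist of a smooth density and finitely many atoms. Under the regularity conditions of Theorem 3.2 of HVK, which include $na_n^4\to0$ and $L\in C^2$, that theorem gives

$$\hat m_\nu(x)-m_\nu(x)=-\frac{\sigma(x)}{na_nf_X(x)}\sum_{i=1}^nK\Big(\frac{x-X_i}{a_n}\Big)\int\xi(Z_i,\Delta_i,F^{-1}(s|x)|x)\,Q'(s)\,\nu_L(ds)+o_P((na_n)^{-1/2}). \tag{2.2}$$

Here we have substituted $y=F^{-1}(s|x)$ in their formula, and

$$\xi(z,\delta,y|x)=(1-F(y|x))\Big\{\frac{I(z\le y,\delta=1)}{1-H(z|x)}-\int_{-\infty}^{y\wedge z}\frac{dH_1(t|x)}{(1-H(t|x))^2}\Big\}.$$

The estimator $\tilde m_\nu$ satisfies (2.2) with $\nu$ in place of $\nu_L$ (Dabrowska, 1992; Van Keilegom and Akritas, 1999). Both estimators are asymptotically normal with mean zero at rate $(na_n)^{1/2}$. Given $X=x$, the variables $\xi(Z,\Delta,y|x)$ are centred, with covariance

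$$(1-F(y|x))(1-F(y'|x))\int_{-\infty}^{y\wedge y'}\frac{dH_1(t|x)}{(1-H(t|x))^2}.$$

We average the limiting variances against a probability measure $\pi$ on the covariate space. A point mass gives a pointwise comparison, and the uniform distribution corresponds to the integrated criterion of HVK. Put

$$u(s)=(1-s)Q'(s),\qquad \Gamma(s)=\int\frac{\sigma^2(x)}{f_X(x)}\int_0^s\frac{dr}{(1-r)^2\bar G_x(r)}\,\pi(dx),$$

$$R(s,t)=u(s)u(t)\Gamma(s\wedge t),\qquad R\nu(s)=\int R(s,t)\,\nu(dt),\qquad\|\nu\|^2=\int R\nu\,d\nu. \tag{2.3}$$

By (2.2), the averaged limiting variances of $\hat m_\nu$ and $\tilde m_\nu$ are $\|\nu_L\|^2\int K^2$ and $\|\nu\|^2\int K^2$. The object of this paper is their ratio

$$\rho_L(\nu)=\|\nu_L\|^2/\|\nu\|^2 . \tag{2.4}$$

The location-scale estimator is the better one when $\rho_L(\nu)<1$. The conditions of HVK are needed only to interpret (2.4) as a ratio of limiting variances. Our statements about (2.4) use the weaker assumptions (B1)–(B3) of the Appendix.

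## 3 Asymptotic results

Throughout, $S$ is a compact subinterval of $\mathcal I$ of positive length, and $\mathcal P(S)$ is the set of probability measures on $S$. The quantile of level $s$ corresponds to the point mass $\delta_s$.

**Theorem 3.1** *Assume (B1)–(B3). Let $L$ be any score function and $b$ the upper end of its support.*

*(i) There is a polynomial $P$, positive on the support of $L$, such that $\nu=P(s)L(s)\,ds$ is a probability measure and $\rho_L(\nu)>1$.*

*(ii) Let $\pi$ be a point mass, and let $s_0\in\mathcal I$ with $s_0<b$. For any fixed error distribution, $\rho_L(\delta_{s_0})$ is unbounded as the censoring distribution varies subject to (B2).*

Thus some loss is unavoidable, and a score function fixed in advance can lose by any factor. The next two results show what a suitable choice achieves.

**Theorem 3.2** *Assume (B1)–(B3). There is an infinitely differentiable score function $L$, supported in $S$, such that*

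$$1<\max_{\nu\in\mathcal P(S)}\rho_L(\nu)<2 .$$

**Theorem 3.3** *Assume (B1)–(B3), and let $Q$ be twice continuously differentiable on $\mathcal I$.*

*(i) In any neighbourhood of $S$ one can find the support of an infinitely differentiable score function $L$ such that*

$$\max_{s\in S}\rho_L(\delta_s)<1 .$$

*(ii) If $R(s,s)/(1+Q(s)^2)\to\infty$ at both ends of $\mathcal I$, there is an infinitely differentiable score function $L$ with $\sup_{s\in\mathcal I}\rho_L(\delta_s)<1$.*

The obstruction in Theorem 3.1(i) arises at the upper end of the support of $L$. We now remove that end. The limit theorem of HVK does not cover such score functions, so the next result concerns the formula (2.4) only. We use the censoring model of Koziol and Green (1976),

$$1-G(y|x)=(1-F(y|x))^\theta,\qquad\theta\ge0, \tag{3.1}$$

where $\theta=0$ means no censoring.

**Theorem 3.4** *Let $\pi=\delta_x$ and $\mathcal I=(0,1)$, and assume (3.1) and (B3). Let $\varepsilon$ have a density that is positive and twice continuously differentiable on an open interval $D$ and zero elsewhere. Let $L$ be a positive continuous density on $(0,1)$ with $\int Q^2L<\infty$ and $\|(1+|Q|)L\,ds\|<\infty$. Then $\rho_L(\nu)\le1$ for all signed $\nu$ of mass one with $\|\,|\nu|\,\|+\int|Q|\,d|\nu|<\infty$ if and only if one of the following holds.*

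*(a) Given $X=x$, $Z$ is normal, and $L(s)\propto(1-s)^\theta$.*

*(b) Given $X=x$, $Z$ is an increasing or decreasing affine image of an inverse gamma variable, and $L(s)\propto(1-s)^\theta|Q(s)-t_0|^{-3}$, where $t_0$ is the finite endpoint of $D$.*

**Remark 3.5** To first order, the location-scale method replaces the error of the Beran quantile curve by its projection on $\mathcal A$ in $L^2(L)$. By Pythagoras' theorem, the excess variance of the method therefore has a nonpositive $L$-average over the quantile levels. Read $L$ as a price system and the excess variance as an excess demand. The inequality is then Walras' law, and at an equilibrium no level has positive excess. Strictness comes from the first-order gain obtained by averaging neighbouring quantiles, familiar from kernel quantile estimation (Falk, 1984).

**Remark 3.6** The score functions of Theorems 3.2 and 3.3 depend on $Q$ and $R$, but a winning one can be selected from the data. Under the assumptions of Theorem 3.3, take a compact interval $S'\subset\mathcal I$ with $S$ in its interior. Let $L_1,L_2,\dots$ be smooth score functions that are weakly dense in $\mathcal P(S')$, and put $\gamma_j=\max_{s\in S}\rho_{L_j}(\delta_s)$. By Theorem 3.3 and Lemma A.1(ii), there is a first index $j^*$ with $\gamma_{j^*}<1$.

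Suppose that $Q$ and $R$ are estimated uniformly on $S'$ with error $o_P(\epsilon_n)$, where $\epsilon_n\downarrow0$. This involves the error density but not its derivative. Select the first $j\le n$ whose plug-in value satisfies $\hat\gamma_j<1-\epsilon_n$, or $j=1$ if there is none. For each fixed $j$ we have $\hat\gamma_j-\gamma_j=o_P(\epsilon_n)$, so $j^*$ is selected with probability tending to one. The resulting estimator has the same limit law as the one based on $L_{j^*}$.

**Remark 3.7** The score functions in Theorems 3.2 and 3.3 need not coincide, and both depend on $\pi$. We have not determined whether the constant 2 can be lowered. All comparisons are of first order and ignore smoothing bias, so they do not contradict the finite-sample findings of HVK.

## 4 Examples

In Examples 4.1, 4.3 and 4.4 we take $\pi=\delta_x$ with no censoring at $x$, and drop the factor $\sigma^2(x)/f_X(x)$. Then $R(s,t)=Q'(s)Q'(t)(s\wedge t-st)$.

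**Example 4.1 (a flat score function).** HVK recommend a score function that is constant on its support. Let $L$ be uniform on $[a,b]$, and let $Q(s)=s$ on this interval. For measures of mass one on $[a,b]$,

$$\|\nu\|^2=\int_0^1\nu([r,1))^2\,dr-\Big(\int s\,d\nu\Big)^2 .$$

Take $\nu=\delta_s$ with $s=a+(b-a)z$. At $r=a+(b-a)y$, formula (2.1) gives $\nu_L([r,1))=(1-y)\{1+6(z-\frac12)y\}$. Hence

$$\|\nu_L\|^2-\|\nu\|^2=(b-a)\Big\{\frac65\Big(z-\frac12\Big)^2-\frac16\Big\}.$$

The Beran estimator wins when $|z-\frac12|>\sqrt5/6$, which is about a quarter of the levels in $[a,b]$.

**Example 4.2 (normal errors).** Let $\varepsilon$ be standard normal, and suppose that (B2) and (B3) hold with $\mathcal I=(0,1)$, as in the simulation models of HVK. At $s=\Phi(t)$ we have $R(s,s)\ge c\,\Phi(t)(1-\Phi(t))/\varphi(t)^2$, which grows faster than $t^2$. By Theorem 3.3(ii), a single smooth score function gives a smaller integrated limiting variance than the Beran estimator at every level in $(0,1)$.

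**Example 4.3 (Laplace errors).** Here $Q'(s)=1/\min(s,1-s)$, so $R(s,\frac12)=1$ for all $s$. Every $\nu$ of mass one therefore satisfies $\|\nu\|^2=\|\delta_{1/2}\|^2+\|\nu-\delta_{1/2}\|^2$. Consequently $\rho_L(\delta_{1/2})>1$ for every $L$. The extra smoothness in Theorem 3.3 thus cannot be omitted.

**Example 4.4 (negative weights).** Theorem 3.2 has no analogue for signed $\nu$. Let $S=[a,b]$. Choose a smooth $Q$ with $1\le Q'\le2$ on $S$, such that $Q'$ rises from 1 to 2 on each of $[a,a+\eta]$ and $[b-\eta,b]$. For either of these intervals $[s_1,s_2]$, the measure

$$\frac{u(s_2)\delta_{s_1}-u(s_1)\delta_{s_2}}{u(s_2)-u(s_1)}$$

has mass one and squared norm $O(\eta)$, and it gives $Q$ the integral $Q(s_1)+O(\eta)$.

Given any $L$ supported in $S$, some affine combination $\nu$ of these two measures, with bounded coefficients, has $\int Q\,d\nu=\int QL$. Then $\nu_L=L\,ds$, and $\|\nu_L\|^2\ge\min_{S\times S}R\geq a(1-b)$. So $\rho_L(\nu)\ge c/\eta$, with $c>0$ independent of $L$ and $\eta$.

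## Appendix: Proofs of main results

We use the following assumptions.

**(B1)** The distribution of $\varepsilon$ is continuous. Its quantile function $Q$ is continuously differentiable on $\mathcal I$, with $Q'>0$.

**(B2)** $G(\cdot|x)$ is continuous for every $x$, and $\inf_x\bar G_x(s)>0$ for every $s\in\mathcal I$.

**(B3)** $\sigma^2/f_X$ is bounded and bounded away from zero, and $\pi$ is a probability measure on the interior of the support of $X$.

They imply that $u$, $\Gamma$ and $\Gamma'$ are continuous and positive on $\mathcal I$. In particular, $R$ is continuous and positive. It is the covariance of the process $\mathbb U(s)=u(s)W(\Gamma(s))$, where $W$ is a standard Brownian motion.

Put $p=(1,Q)^\top$ and $v(s)=R(s,s)$. For $w$ as in Section 2, let

$$M_w=\int pp^\top dw,\qquad \Sigma_w=M_w^{-1}\iint R(s,t)\,p(s)p(t)^\top w(ds)\,w(dt)\;M_w^{-1}.$$

The excess variance at level $s$ is $e_w(s)=p(s)^\top\Sigma_wp(s)-v(s)$. Three lemmas precede the proofs of the theorems.

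**Lemma A.1** *Assume (B1)–(B3).*

*(i) We have $\|\nu\|^2=\int_0^1\big(\int_{[r,1)}u\,d\nu\big)^2d\Gamma(r)$, and $\|\cdot\|$ is an inner product norm on signed measures.*

*(ii) With $y=\int p\,d\nu$, we have $\|\nu_w\|^2=y^\top\Sigma_wy$. The map $w\mapsto\Sigma_w$ is weakly continuous on the measures on a fixed compact subinterval of $\mathcal I$ that have at least two support points.*

*(iii) $\int e_w\,dw=-E\min_{g\in\mathcal A}\int(\mathbb U-g)^2dw$.*

**Proof.** For (i), write $\Gamma(s\wedge t)=\int I(r\le s)I(r\le t)\,d\Gamma(r)$ and apply Fubini's theorem. If the result is zero, then $u\,\nu=0$, so $\nu=0$.

For (ii), note that $\nu_w=(y^\top M_w^{-1}p)\,w$. The matrix $M_w$ is invertible because $Q$ is strictly increasing, and all integrands are continuous.

For (iii), the projection of $\mathbb U$ on $\mathcal A$ in $L^2(w)$ is $p^\top M_w^{-1}\int p\,\mathbb U\,dw$. Its variance at $s$ is $p(s)^\top\Sigma_wp(s)$. Take expectations in Pythagoras' theorem. ∎

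Let $k$ be a symmetric $C^\infty$ density that is positive on $(-1,1)$ and zero elsewhere. Put $k_\eta=\eta^{-1}k(\cdot/\eta)$.

**Lemma A.2** *Assume (B1)–(B3). There is $c>0$ such that, for all small $\eta$ and all $\lambda\in\mathcal P(S)$, the measure $w=k_\eta*\lambda$ satisfies $\int e_w\,dw\le-c\eta$.*

**Proof.** The minimum of an average is at least the average of the minima. By Lemma A.1(iii), it therefore suffices to show that, uniformly in $t\in S$,

$$E\min_{g\in\mathcal A}\int(\mathbb U-g)^2(s)\,k_\eta(s-t)\,ds\ge c\eta. \tag{A.1}$$

For $|s-t|\le\eta/6$ put $s_\pm=s\pm\eta/3$. Choose $\alpha\in(0,1)$ with $Q(s)=\alpha Q(s_-)+(1-\alpha)Q(s_+)$, and define

$$D_s=\mathbb U(s)-\alpha\mathbb U(s_-)-(1-\alpha)\mathbb U(s_+).$$

With $\gamma_\pm=|\Gamma(s_\pm)-\Gamma(s)|$, the Brownian bridge formula gives

$$ED_s^2\ge\operatorname{Var}\{\mathbb U(s)\,|\,\mathbb U(s_-),\mathbb U(s_+)\}=u(s)^2\frac{\gamma_-\gamma_+}{\gamma_-+\gamma_+}\ge c_1\eta .$$

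The contrast $D_s$ is unchanged when an element $g$ of $\mathcal A$ is subtracted from $\mathbb U$. By the Cauchy–Schwarz inequality, $D_s^2$ is thus at most twice the sum of $(\mathbb U-g)^2$ over the points $s_-,s,s_+$. As $s$ varies, these points sweep out $[t-\eta/2,t+\eta/2]$ once, and $k_\eta(\cdot-t)\ge c_2/\eta$ on that interval. Hence, for every $g\in\mathcal A$,

$$\int(\mathbb U-g)^2(s)\,k_\eta(s-t)\,ds\ge\frac{c_2}{2\eta}\int_{|s-t|\le\eta/6}D_s^2\,ds .$$

The right side does not depend on $g$, and its expectation is at least $c_1c_2\eta/6$. This proves (A.1). ∎

**Lemma A.3** *Assume (B1)–(B3). There are an invertible matrix $A$ and a measure $\nu^*\ge0$ on $S$ such that the following hold for $q=Ap$, where $|q|$ is the Euclidean norm.*

*(i) $\int|q|\,d\nu\le\|\nu\|$ for all $\nu\ge0$ on $S$, with equality only for multiples of $\nu^*$.*

*(ii) $R\nu^*=|q|$ holds $\nu^*$-almost everywhere.*

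*(iii) $\int qq^\top|q|^{-1}d\nu^*=\frac12\mathrm{Id}$.*

**Proof.** Let $\mathcal C$ be the set of nonnegative measures on $S$ with $\|\nu\|\le1$. It is convex. It is also weakly compact, because $R$ is continuous and bounded away from zero on $S\times S$. The formula

$$N(A)=\max_{\nu\in\mathcal C}\int|Ap|\,d\nu$$

defines a norm on $2\times2$ matrices. Choose $A$ to maximize $|\det A|$ subject to $N(A)=1$. Then $A$ is invertible, so $|q|$ is bounded away from zero.

Let $\nu^*$ attain $N(A)$. By homogeneity, $\|\nu^*\|=1=\int|q|\,d\nu^*$. The maximizer is unique, since the midpoint of two distinct maximizers would have norm less than one and could be scaled up. This proves (i).

Apply (i) to $\nu^*+\epsilon\delta_s$ and let $\epsilon\downarrow0$. This gives $|q(s)|\le R\nu^*(s)$ on $S$. Both sides have $\nu^*$-integral one, which proves (ii).

For (iii), fix a matrix $B$, and let $\nu_\epsilon$ attain $N((\mathrm{Id}+\epsilon B)A)$. Every weak limit point of $\nu_\epsilon$ as $\epsilon\to0$ attains $N(A)$, so $\nu_\epsilon\to\nu^*$. Uniformly on $S$,

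$$|(\mathrm{Id}+\epsilon B)q|=|q|+\epsilon\,\frac{q^\top Bq}{|q|}+O(\epsilon^2).$$

It follows that

$$N((\mathrm{Id}+\epsilon B)A)\le1+\epsilon\int\frac{q^\top Bq}{|q|}\,d\nu^*+o(\epsilon).$$

The choice of $A$ implies $\det(\mathrm{Id}+\epsilon B)\le N((\mathrm{Id}+\epsilon B)A)^2$. Taking both signs of $\epsilon$, we obtain $\operatorname{tr}B=2\int q^\top Bq\,|q|^{-1}d\nu^*$. Since $B$ is arbitrary, (iii) follows. ∎

We now turn to the theorems.

**Proof of Theorem 3.1.** (i) Put $w=L\,ds$. The ratio (2.4) is unchanged when $\nu$ is multiplied by a constant, so we may ignore total mass. By uniform approximation, it suffices to find a continuous $P$, positive on the support of $w$, with $\rho_L(Pw)>1$. Suppose there is none.

Let $g\in\mathcal A$ be positive on the support of $w$. Let $\chi$ be the residual of the continuous function $R(gw)$ after projection on $\mathcal A$ in $L^2(w)$. For small $\epsilon>0$, the function $P=g-\epsilon\chi$ is positive on the support of $w$, and $(Pw)_L=gw$. Moreover,

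$$\|Pw\|^2=\|gw\|^2-2\epsilon\int\chi^2dw+O(\epsilon^2).$$

Our supposition forces $\int\chi^2dw=0$. So $R(gw)$ agrees with an element of $\mathcal A$ on the support of $w$. The positive $g$ span $\mathcal A$, so this holds for every $g\in\mathcal A$.

The resulting linear map of $\mathcal A$ into itself is injective, because $\int gR(gw)\,dw=\|gw\|^2>0$ for $g\neq0$. It is therefore onto, and some $g\in\mathcal A$ satisfies

$$\frac{Q(s)-Q(b)}{u(s)}=\int\Gamma(s\wedge t)\,u(t)g(t)\,w(dt)\qquad\text{on the support of }w .$$

The right side has derivative $\Gamma'(s)\int_s^bug\,dw$, which vanishes at $s=b$. The left side has derivative $Q'(b)/u(b)=1/(1-b)$ at $b$. Since $w$ has no atoms, $b$ is an accumulation point of its support, so the two derivatives must agree. This is a contradiction.

(ii) Put $s_1=(s_0+b)/2$. Multiply $\bar G_x$ by a smooth nonincreasing function that equals 1 on $[0,s_0]$ and $\epsilon$ on $[s_1,b]$, and is nowhere smaller than $\epsilon$. This preserves (B2) and changes neither $\|\delta_{s_0}\|$ nor the measure $(\delta_{s_0})_L=gw$.

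The function $g$ has at most one zero, so $r\mapsto\int_r^bug\,dw$ is not identically zero on $(s_1,b)$. On that interval $\Gamma'$ has been multiplied by $1/\epsilon$. Lemma A.1(i) now gives $\|gw\|^2\ge c/\epsilon$. ∎

**Proof of Theorem 3.2.** Take $q$ and $\nu^*$ from Lemma A.3, and let $w=\nu^*/|q|$. By part (iii) of the lemma, $\int qq^\top dw=\frac12\mathrm{Id}$. In particular, $w$ has at least two support points.

Let $\nu\in\mathcal P(S)$ and $y=\int q\,d\nu$. The components of $q$ form a basis of $\mathcal A$, so

$$\nu_w=2(y^\top q)\,w=\phi\,\nu^*,\qquad\text{where }\phi=2y^\top q/|q| .$$

We use $R\ge0$ and the inequality $2\phi(s)\phi(t)\le\phi(s)^2+\phi(t)^2$, and then parts (ii) and (iii) of the lemma. This gives

$$\|\nu_w\|^2\le\int\phi^2\,R\nu^*\,d\nu^*=\int\phi^2|q|\,d\nu^*=2|y|^2. \tag{A.2}$$

By the triangle inequality and part (i) of the lemma,

$$|y|\le\int|q|\,d\nu\le\|\nu\| .$$

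No two of the vectors $q(s)$ are parallel, so equality on the left requires $\nu$ to be a point mass. Equality on the right requires $\nu$ to be a multiple of $\nu^*$, which is not a point mass. Hence $|y|<\|\nu\|$, and (A.2) yields $\|\nu_w\|^2<2\|\nu\|^2$. The ratio is continuous on the compact set $\mathcal P(S)$, so its maximum is less than 2.

Normalize $w$ to mass one, and approximate it weakly by $C^\infty$ densities $L$ supported in $S$. On $\mathcal P(S)$, the vector $\int p\,d\nu$ is bounded and $\|\nu\|$ is bounded away from zero. By Lemma A.1(ii), the ratios converge uniformly in $\nu$. This gives the upper bound. The lower bound is Theorem 3.1(i). ∎

**Proof of Theorem 3.3.** We use the inequality of Fan (1972) in the following form. Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space. If $\Psi:\mathcal K\times\mathcal K\to\mathbb R$ is continuous in its first argument and affine in its second, then

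$$\min_\lambda\sup_{\lambda'}\Psi(\lambda,\lambda')\le\sup_\lambda\Psi(\lambda,\lambda).$$

(i) Fix a small $\eta$. Take $\mathcal K=\mathcal P(S)$ with the weak topology, and set

$$\Psi(\lambda,\lambda')=\int e_{k_\eta*\lambda}\;d(k_\eta*\lambda').$$

Each $k_\eta*\lambda$ has a density, so $\Psi$ is continuous in $\lambda$ by Lemma A.1(ii). Lemma A.2 gives $\Psi(\lambda,\lambda)\le-c\eta$ for all $\lambda$. Fan's inequality thus provides $\lambda_\eta$ with $\Psi(\lambda_\eta,\delta_s)\le-c\eta$ for every $s\in S$.

Let $L_\eta=k_\eta*\lambda_\eta$. This is a $C^\infty$ score function supported within distance $\eta$ of $S$. Write $e_\eta$ and $\Sigma_\eta$ for its excess variance and matrix. Since $k$ is symmetric, we have shown that

$$(k_\eta*e_\eta)(s)\le-c\eta\qquad\text{for all }s\in S. \tag{A.3}$$

It remains to remove the convolution. By Jensen's inequality and (A.3),

$$(k_\eta*p)^\top\Sigma_\eta\,(k_\eta*p)\le k_\eta*(p^\top\Sigma_\eta p)\le k_\eta*v\qquad\text{on }S .$$

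At the two endpoints of $S$, the vectors $k_\eta*p$ converge to linearly independent limits as $\eta\to0$. As $\Sigma_\eta$ is positive semidefinite, it therefore stays bounded.

Since $Q\in C^2$, both $p$ and $v=u^2\Gamma$ are continuously differentiable. Hence the derivatives of the functions $e_\eta=p^\top\Sigma_\eta p-v$ are equicontinuous on a neighbourhood of $S$. The symmetry of $k$ cancels the linear term of the Taylor expansion, so

$$\sup_S|k_\eta*e_\eta-e_\eta|=o(\eta).$$

Together with (A.3), this gives $e_\eta\le-c\eta/2$ on $S$ for small $\eta$. Finally, $\rho_{L_\eta}(\delta_s)=1+e_\eta(s)/v(s)$.

(ii) Fix $s_1<s_2$ in $\mathcal I$. There is a constant $C_0$ with the following property: if $\Sigma$ is positive semidefinite and $p^\top\Sigma p\le v$ at $s_1$ and $s_2$, then $p^\top\Sigma p\le C_0(1+Q^2)$ throughout $\mathcal I$. Choose $S$ containing $s_1$ and $s_2$, and so large that $C_0(1+Q^2)\le v/2$ outside $S$. The score function given by (i) then also satisfies $\rho_L(\delta_s)\le\frac12$ outside $S$. ∎

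**Proof of Theorem 3.4.** Let $F_\varepsilon$ and $f_\varepsilon$ be the distribution function and density of $\varepsilon$. We change variables to $t=Q(s)\in D$, so that $\mathcal A$ becomes the space of affine functions. In this proof $H=1-(1-F_\varepsilon)^{1+\theta}$ denotes the distribution of $(Z-m(x))/\sigma(x)$ given $X=x$. Put $h=H'$ and $\psi=-h'/h$.

Under (3.1), $u$ is proportional to $(1-H)/h$ and $\Gamma$ is proportional to $H/(1-H)$. Up to a constant factor, which we drop,

$$R(t,t')=\frac{H(t\wedge t')\{1-H(t\vee t')\}}{h(t)h(t')} .$$

Write the score measure as $w=\ell h\,dt$. The function $\ell=L(F_\varepsilon)f_\varepsilon/h$ is positive and continuous.

*Reduction.* We claim that the inequality in the theorem holds for all $\nu$ if and only if $R(gw)$ is affine for every affine $g$.

If this condition holds, then $\int R\nu_L\,d(\nu-\nu_L)=0$, and so $\|\nu\|\ge\|\nu_L\|$. Conversely, take an affine $g$ with $\int g\,dw=1$, and a three-point measure $\chi$ that annihilates affine functions. Then $(gw+\epsilon\chi)_L=gw$. The inequality for both signs of $\epsilon$ gives $\int R(gw)\,d\chi=0$, so $R(gw)$ is affine. Such $g$ span $\mathcal A$, which proves the claim.

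The numerator of $R(t,t')$ lies between the product and the minimum of $\{H(1-H)\}(t)$ and $\{H(1-H)\}(t')$. The lower bound and the integrability assumption give $\int H(1-H)|g|\ell\,dt<\infty$. By the upper bound and dominated convergence, $y_g=h\,R(gw)$ tends to zero at both ends of $D$. Differentiation gives

$$(y_g'/h)'=-g\ell .$$

These two properties determine $y_g$, because the solutions of the homogeneous equation are affine in $H$. Consequently, for affine $g$ and $\tilde g$,

$$R(gw)=\tilde g\iff(\psi\tilde g)'=g\ell\ \text{ and }\ h\tilde g\to0\text{ at both ends of }D. \tag{A.4}$$

*Sufficiency.* For standard normal $H$ we have $\psi=t$. For the inverse gamma density $h\propto t^{-\kappa-1}e^{-1/t}$, $\kappa>0$, we have

$$\psi'=\{2-(\kappa+1)t\}\,t^{-3},\qquad(t\psi)'=t\cdot t^{-3}.$$

Take $\ell$ constant in the first case and $\ell\propto t^{-3}$ in the second. Then (A.4) defines a bijection between the affine functions $\tilde g$ and $g$, so the condition of the reduction holds. The argument is invariant under affine changes of $t$, including reflection. Since $h/f_\varepsilon\propto(1-F_\varepsilon)^\theta$, these choices of $\ell$ are the score functions in (a) and (b).

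*Necessity.* The map $g\mapsto R(gw)$ is injective, so it maps $\mathcal A$ onto $\mathcal A$. Apply (A.4) with $\tilde g=1$ and $\tilde g=t$. We find that $h$ vanishes at both ends of $D$, and that

$$\psi'=g_1\ell,\qquad(t\psi)'=g_2\ell$$

for some affine $g_1,g_2$. Hence $\psi=(g_2-tg_1)\ell$.

Shift the origin to a point where $h$ is maximal, and write $g_1=\alpha+\beta t$. The relations $\psi(0)=0$ and $\psi'(0)=\alpha\ell(0)\ge0$ give

$$\psi=(\alpha t-\beta t^2)\,\ell .$$

If $\alpha=0$, then $\psi$ does not change sign and $h$ is monotone, which is impossible. So $\alpha>0$.

Substituting in $\psi'=g_1\ell$ yields $(\alpha-\beta t)\ell'=3\beta\ell$ wherever $\alpha t-\beta t^2\neq0$. Put $z=1-\beta t/\alpha$. Then $\ell=\ell(0)z^{-3}$ on the part of $D$ where $z>0$. This is all of $D$, because $\ell$ is finite and continuous. Therefore $\psi=\alpha\ell(0)\,t/z^2$.

If $\beta=0$, then $h$ is proportional to a normal density on $D$. If $\beta\ne0$, then $h\propto z^{-c}e^{-c/z}$ with $c=\alpha^3\ell(0)/\beta^2$. Since $h$ vanishes at the ends of $D$, this interval is the whole line in the first case and the half-line $\{z>0\}$ in the second. In the second case integrability forces $c>1$. We have obtained (a) and (b). ∎
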